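# DIMENSION-FREE ANALYSIS OF A SYMMETRIC RANK-ONE TRUST REGION METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** The symmetric rank-one (SR1) trust region method of Byrd, Khalfan, and Schnabel converges $n+1$-step q-superlinearly in $R^n$. This paper asks what takes the place of $n$ when the dimension is large or infinite. We work in Hilbert space and assume a strongly convex objective with bounded Lipschitz Hessian, bounded Hessian approximations, and a denominator test, with constant $r$, that holds at every step. If steps well inside the trust region solve the quasi-Newton equation exactly, then all but $C[N(\delta/C)+\log(2/\delta)]$ iterations reduce the error by the factor $\delta$. Here $N(t)$ is the numerical rank, at level $t$, of the initial Hessian error, and $C$ does not depend on the dimension. A compact initial error therefore gives one-step q-superlinear convergence. This remains true with summable relative residuals, and it can fail for any positive nonsummable sequence of residual tolerances. If the tolerances are only required to tend to zero, an initial error in the Schatten class $S_p$ guarantees superlinear convergence if and only if $p\le1$ and $r\ge r_p$, for an explicit $r_p$. In the negative results, steps must attain a fixed fraction, less than one, of the usual Cauchy decrease bound.

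**Key words.** symmetric rank-one update, trust region method, superlinear convergence, Hilbert space, mesh independence, Schatten class

**AMS subject classifications.** 65K05, 90C53, 47B10

## 1. Introduction.

Quasi-Newton methods are often applied to discretized problems, in which the number of variables is large and somewhat arbitrary. This paper gives a convergence theory for the symmetric rank-one (SR1) trust region method in which that number does not appear.

We consider the minimization of a smooth function $f$ on a real Hilbert space $X$, and write $s^Ty$ for the inner product. Given a step $s_k$ from $x_k$, the SR1 update of the Hessian approximation $B_k$ is

$$B_{k+1}=B_k+\frac{v_kv_k^T}{s_k^Tv_k},\qquad v_k=y_k-B_ks_k,\qquad y_k=\nabla f(x_k+s_k)-\nabla f(x_k),\tag{1.1}$$

with $B_{k+1}=B_k$ if $v_k=0$. The usual test on the denominator is

$$|s_k^Tv_k|\ge r\|s_k\|\|v_k\|,\qquad r\in(0,1).\tag{1.2}$$

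Let $H$ denote the Hessian at the minimizer.

For $X=R^n$, Conn, Gould, and Toint [1991] showed that $B_k\to H$ when (1.2) holds, the iterates converge, and the steps are uniformly linearly independent. Byrd, Khalfan, and Schnabel [1996], extending the line search analysis of Khalfan, Byrd, and Schnabel [1993], replaced independence by boundedness of $\{B_k\}$. For a trust region method that also updates at rejected steps, they proved $n+1$-step q-superlinear convergence. Under a further condition on the steps, they showed that $B_k$ is positive semidefinite on a set of iterations of density one. Their argument starts from the linear dependence of any $n+1$ steps, and the dimension enters its Riemannian extension by Huang, Absil, and Gallivan [2015] in the same way. Kelley and Sachs [1998] gave conditions for local convergence of SR1 and applied them to a pointwise update in optimal control. Ye, Lin, Zhang, and Chang [2021] obtained explicit rates, which depend on $n$, for a corrected update that keeps $B_k$ above the Hessian. The recent trust region theory of Rieussec and Bastin [2026] takes accuracy of $B_k$ along the steps as a hypothesis.

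For least change updates the role of the dimension is well understood. In Hilbert space, Broyden's method is locally q-superlinear if the initial error is Hilbert–Schmidt (Sachs [1986]) or merely compact (Griewank [1987], Kelley and Sachs [1991]). These proofs rest on bounded deterioration, whereas a single SR1 update can multiply $\|B_k-H\|$ by $1/r$ even when $f$ is quadratic. We know of no corresponding theorem for SR1.

Throughout we assume strong convexity, (1.2), and boundedness of $\{B_k\}$. In §2 we show that the numerical rank of $B_0-H$ takes the place of $n$, and that it controls the total number of slow iterations in the entire run. In particular, compactness of $B_0-H$ gives one-step q-superlinear convergence, provided the relative residuals in the quasi-Newton equation are summable. The main observation is that full quasi-Newton steps do have a bounded deterioration property, once the error is restricted to the hyperplane orthogonal to the gradient.

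In §3 the residuals are only required to tend to zero. We prove superlinear convergence when the eigenvalues of $B_0-H$ are $p$-summable, $0<p\le1$, and $r\ge r_p$, where

$$r_p^{-2}=\inf\left\{\frac{1-a+b}{ab}:\ a,b>0,\ a^p+b^p=1\right\}.\tag{1.3}$$

In §4 we give examples, with a sufficient decrease condition slightly weaker than the Cauchy bound, showing that the conditions on the residuals, on $p$, and on $r$ are sharp. Thus the constant in (1.2) determines exactly which Schatten classes of initial errors the inexact method can tolerate.

## 2. Convergence results.

Let $g_k=\nabla f(x_k)$ and

$$\text{ared}_k=f(x_k)-f(x_k+s_k),\qquad \text{pred}_k=-g_k^Ts_k-\tfrac12s_k^TB_ks_k.$$

We call $s_k$ *interior* if $\|s_k\|<0.8\Delta_k$, where $\Delta_k$ is the trust region radius. The steps must satisfy

$$\text{pred}_k\ge\sigma_1\|g_k\|\min\{\Delta_k,\sigma_2\|g_k\|/\|B_k\|\},\tag{2.1}$$

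$$\|B_ks_k+g_k\|\le\theta_k\|g_k\|\quad\text{whenever $s_k$ is interior}.\tag{2.2}$$

Here $\sigma_1,\sigma_2>0$, and the $\theta_k\in[0,\frac12]$ are forcing terms in the sense of Dembo, Eisenstat, and Steihaug [1982]. The method of Byrd, Khalfan, and Schnabel [1996] is the case $\theta_k=0$ of the following.

ALGORITHM 2.1.

0) Choose $x_0$, a bounded self-adjoint $B_0$, $\Delta_0>0$, $\eta\in(0,0.1)$, and $0<\tau_1<1<\tau_2$. Set $k=0$.
1) Stop if $g_k=0$. Otherwise find $s_k$ with $\|s_k\|\le\Delta_k$ satisfying (2.1) and (2.2).
2) If $\text{ared}_k/\text{pred}_k>\eta$, accept the step: $x_{k+1}=x_k+s_k$. Otherwise reject it: $x_{k+1}=x_k$.
3) If this ratio exceeds $0.75$ and $s_k$ is not interior, set $\Delta_{k+1}=\tau_2\Delta_k$. If it is below $0.1$, set $\Delta_{k+1}=\tau_1\Delta_k$. Otherwise set $\Delta_{k+1}=\Delta_k$.
4) Apply (1.1), whether or not the step was accepted. Increase $k$ and go to Step 1.

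*Assumptions.*

(A1) The algorithm does not terminate. All $x_k$ and $x_k+s_k$, and a stationary point $x_*$, lie in an open convex set on which $f$ is twice differentiable, $\nabla^2f$ has Lipschitz constant $\gamma$, and $\beta_1I\preceq\nabla^2f\preceq\beta_2I$ with $\beta_1>0$.

(A2) Condition (1.2) holds for all $k$.

(A3) $\|B_k\|\le M$ for all $k$.

Assumptions (A2) and (A3) are those of Byrd, Khalfan, and Schnabel [1996]. By their Theorem 2.1 and Lemma 2.2, their hypotheses imply (A1) from some iteration onward.

The letters $c$ and $C$, with or without subscripts, denote positive constants that depend only on $\beta_1,\beta_2,\gamma,r,M,\sigma_1,\sigma_2,\eta,\tau_1,\tau_2,\Delta_0$, and an upper bound for $\|x_0-x_*\|$. We put

$$e_k=\|x_k-x_*\|,\quad h_k=[f(x_k)-f(x_*)]^{1/2},\quad \epsilon_k=e_k+\|s_k\|,\quad \delta_k=\frac{\|v_k\|}{\|s_k\|}.$$

By (A1), the quantities $e_k$, $h_k$, and $\|g_k\|$ agree up to constant factors. The average Hessian $H_k=\int_0^1\nabla^2f(x_k+\zeta s_k)\,d\zeta$ satisfies $H_ks_k=y_k$ and $\|H_k-H\|\le\gamma\epsilon_k$.

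The first two lemmas do not depend on the update formula. A long rejected step may occur arbitrarily late, so we bound the rearrangement of $\{\epsilon_k\}$.

LEMMA 2.1. *Under* (A1) *and* (A3), $\text{pred}_k\ge ch_k^2$ *and* $h_k\le C2^{-ck}$. *Moreover, the $j$th largest term of $\{\epsilon_k\}$ is at most $C2^{-cj}$.*

*Proof.* We have $|\text{ared}_k-\text{pred}_k|\le\frac12(M+\beta_2)\Delta_k^2$. By (2.1), the radius is therefore not reduced when $\Delta_k/h_k$ is below a certain constant. Since $h_k$ is nonincreasing, induction gives $\Delta_k\ge ch_k$, and then (2.1) gives $\text{pred}_k\ge ch_k^2$.

It follows that accepted steps satisfy $h_{k+1}\le\rho h_k$ for a constant $\rho<1$. Choose $m$ with $\rho^m\tau_2\le\tau_1$. Then every iteration, accepted or not, multiplies $h_k^m\Delta_k$ by at most $\tau_1$. Together with $\Delta_k\ge ch_k$, this gives $h_k\le C2^{-ck}$.

An accepted step has $\|s_k\|\le e_k+e_{k+1}\le Ch_k$. Hence $\Delta_{k+1}\le Ch_k$ whenever the radius increases, and in particular $\Delta_k$ and $\epsilon_k$ are at most $C$. Let $0<t\le1$. After $C\log(2/t)$ iterations, the errors, the accepted steps, and all newly increased radii are at most $t/2$. From then on $\epsilon_k>t$ requires a rejected step with $\Delta_k>t/2$, and there are at most $C\log(2/t)$ of these. Thus at most $C\log(2/t)$ terms of $\{\epsilon_k\}$ exceed $t$, which proves the last assertion. □

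The next lemma adapts the use of $h_k/\Delta_k$ in Lemma 2.6 of Byrd, Khalfan, and Schnabel [1996]. Call iteration $k$ *good* if $\delta_k+\epsilon_k+\theta_k\le c_0$.

LEMMA 2.2. *Under* (A1) *and* (A3), *the constant $c_0\le1$ can be chosen so that the following hold.*

(a) *Good steps are accepted, and good interior steps satisfy $e_{k+1}\le C(\delta_k+\theta_k)e_k$.*

(b) *If at most $l$ of the first $m$ iterations are not good, then at most $C(1+l)$ of them are good but not interior.*

*Proof.* At a good step $s_k^TB_ks_k\ge\frac12\beta_1\|s_k\|^2$, so $\text{pred}_k>0$ implies $\|s_k\|\le Ch_k$. By Taylor's theorem and Lemma 2.1,

$$|\text{ared}_k-\text{pred}_k|\le C(\delta_k+\epsilon_k)\|s_k\|^2<\tfrac14\text{pred}_k$$

if $c_0$ is small. The step is accepted, so $g_{k+1}=v_k+(B_ks_k+g_k)$, and (a) follows.

For small $c_0$, a good step multiplies $h_k/\Delta_k$ by at most $1/\tau_2$. This follows from (a) if the step is interior, and from the increase of the radius if it is not. Any other step multiplies the ratio by at most $1/\tau_1$. At a good step that is not interior, $0.8\Delta_k\le Ch_k$, so the ratio is at least $c$. Since $h_0/\Delta_0\le C$, such a step among the first $m$ is preceded by at most $C(1+l)$ good steps. □

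It remains to count the iterations at which $\delta_k$ is not small. For this we use a truncated log-determinant of the error. Determinants have long served as potentials for positive definite updates (see Byrd and Nocedal [1989]), and the singular values of the error were used for Broyden's method by Griewank [1987].

Fix $\delta\in(0,1]$. For self-adjoint $B$ and $G$ with $\frac12\beta_1I\preceq G\preceq2\beta_2I$, define

$$T=G^{-1/2}(B-G),\qquad |x|^2=\|Tx\|^2+\delta^2\|G^{-1/2}Bx\|^2,\qquad R(x)=\frac{\|Tx\|}{|x|}.$$

Since $G^{1/2}x=G^{-1/2}Bx-Tx$, we have

$$|x|\ge c\delta\|x\|,\tag{2.3}$$

so $|\cdot|$ is an equivalent Hilbert norm. For a closed subspace $U$ and $t>0$ let

$$\mu_i=\sup_{Y\subset U,\ \dim Y=i}\ \min_{0\ne x\in Y}R(x),\qquad \Phi_t(B,G,U)=\sum_i\log^+\frac{\mu_i}{t},$$

where $\mu_i=0$ for $i>\dim U$. The $\mu_i\in[0,1]$ are the singular values of $T:(U,|\cdot|)\to X$. The product $\mu_1\cdots\mu_m$ is the supremum of the factors by which this map multiplies $m$-dimensional volumes, as one sees by restricting to finite-dimensional subspaces. Also

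$$\Phi_t(B,G,U)=\sup_{m\ge0}\log\frac{\mu_1\cdots\mu_m}{t^m}.\tag{2.4}$$

Clearly $\Phi_t$ is nonincreasing in $t$ and nondecreasing in $U$. The constants in the next three lemmas do not depend on $\delta$ or $t$.

LEMMA 2.3. *Let $B,B'$ be self-adjoint with norm at most $M$, and let $G,G'$ be as above.*

(a) *If $\|G-G'\|\le\omega$ and $\|(B-B')x\|\le\omega\|x\|$ on $U$, then $\Phi_{t+C\omega/\delta}(B',G',U)\le\Phi_t(B,G,U)$.*

(b) *If $B'-B$ has rank at most one and $t\le1$, then $\Phi_t(B',G,X)\le\Phi_t(B,G,X)+\log(1/t)$.*

(c) *Suppose $s\ne0$ and $v=(G-B)s$ satisfy* (1.2), *and let $B^+$ be the SR1 update of $B$ with $y=Gs$. Then $\Phi_t(B^+,G,X)\le\Phi_t(B,G,v^\perp)+C$.*

(d) *If in addition $\|v\|\ge\delta\|s\|$, then $\Phi_t(B,G,v^\perp)\le\Phi_t(B,G,X)-\log(1/t)+C$.*

*Proof.* (a) For a unit vector $x\in U$, the planar vector $(\|Tx\|,\delta\|G^{-1/2}Bx\|)$ has length at least $c\delta$ and changes by at most $C\omega$. Hence $R$, and with it each $\mu_i$, changes by at most $\omega'=C\omega/\delta$. Now use $\log^+\frac{\mu+\omega'}{t+\omega'}\le\log^+\frac\mu t$.

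(b) The operators agree on a hyperplane, so $\mu_{i+1}(B')\le\mu_i(B)$. Also $\mu_1(B')\le1$.

(c) We may assume $v\ne0$. Let $T_+$ and $|\cdot|_+$ correspond to $B^+$, and let $Q=I-sv^T/(v^Ts)$, which is a projection onto $v^\perp$. Since $B^+s=Gs$, we have $T_+=T_+Q$ and $|s|_+\le C\delta\|s\|$. By (1.2) and (2.3), $|Qx|_+\le C|x|_+$.

Every $m$-dimensional subspace has a $|\cdot|_+$-orthonormal basis with at least $m-1$ members in $v^\perp$, and $Q$ fixes those members. Thus $Q$ multiplies $m$-dimensional volumes by at most $C$, whatever the value of $m$. On $v^\perp$ we have $B^+=B$, so (2.4) gives the result.

(d) Let $u=G^{1/2}s/\|G^{1/2}s\|$. The functional $\ell(x)=u^TTx=-v^Tx/\|G^{1/2}s\|$ has kernel $v^\perp$. Since $|\ell(s)|\ge c\|v\|$ and $|s|\le C\|v\|$, the $|\cdot|$-unit normal $z$ to $v^\perp$ satisfies $|\ell(z)|\ge c$. Thus $Tz$ has distance at least $c$ from $T(v^\perp)$. Adjoining $z$ to an $m$-dimensional subspace of $v^\perp$ therefore multiplies its volume factor by at least $c$. Apply (2.4). □

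Part (c) loses a constant at every step, which is too much for an infinite run. The next lemma is the key to paying this constant only once for an entire string of quasi-Newton steps.

LEMMA 2.4. *For any $s\in X$ and $v=(G-B)s$,*

$$\Phi_t(B,G,v^\perp)\le\Phi_t(B,G,(Bs)^\perp).$$

*Proof.* We show that the inequality holds for each $\mu_i$. We may assume $Bs\ne0$ and, after the change of variables $x\mapsto G^{1/2}x$, that $G=I$. Then $T=B-I$ commutes with $B$.

Suppose first that $B$ is invertible, and let $W=TB^{-1}$, which is self-adjoint. With $z=Bx$, the quotient $R(x)$ is an increasing function of $\|Wz\|/\|z\|$. Since $\|Wz\|^2\le\|z\|\|W^2z\|$, we have $R(Wx)\ge R(x)$ whenever $R(x)>0$. Moreover,

$$(Wx)^TBs=x^TTs=-x^Tv.$$

Hence $W$ maps any subspace of $v^\perp$ on which $R>0$ injectively into $(Bs)^\perp$, without decreasing the minimum of $R$.

This argument used only that $T$ and $B$ are commuting self-adjoint operators with $B$ invertible. In general, keep $T$ fixed and replace $B$ by the invertible operator $B_\alpha$ obtained by moving the part of its spectrum in $[-\alpha,\alpha]$ to $\alpha$. As $\alpha\to0$, the corresponding quotients converge uniformly to $R$, and $B_\alpha s\to Bs\ne0$. The inequalities pass to the limit. □

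Let $U_k=(B_ks_k)^\perp$ and $\omega_k=\epsilon_k+\theta_k+\theta_{k+1}$. For an exact interior step, $U_k=g_k^\perp$.

LEMMA 2.5. *Let* (A1)–(A3) *hold. If $s_k$ is accepted, $s_k$ and $s_{k+1}$ are interior, and $\omega_k\le c$, then*

$$\Phi_{t+C\omega_k/\delta}(B_{k+1},H,U_{k+1})\le\Phi_t(B_k,H,U_k).$$

*Proof.* Write $s=s_k$ and $d_j=B_js_j+g_j$. By (2.2), $\|g_k\|\le2M\|s\|$, and hence $\|g_{k+1}\|\le C\|s\|$. The vector

$$w=-B_{k+1}s_{k+1}=v_k+d_k-d_{k+1}$$

therefore satisfies $\|w-v_k\|\le C\omega_k\|s\|$. For $x\in U_{k+1}=w^\perp$, (1.2) gives

$$\|(B_{k+1}-B_k)x\|\le\frac{|(v_k-w)^Tx|}{r\|s\|}\le C\omega_k\|x\|.$$

For any vector $z$, the self-adjoint operator

$$D(s,z)=\frac{zs^T+sz^T}{\|s\|^2}-\frac{z^Ts}{\|s\|^4}ss^T\tag{2.5}$$

maps $s$ to $z$, has rank at most two, and has norm at most $3\|z\|/\|s\|$. Put $G=H+D(s,w+B_ks-Hs)$. Then $(G-B_k)s=w$ and $\|G-H\|\le C\omega_k$. With $\omega'=C\omega_k/\delta$, Lemmas 2.3(a) and 2.4 give

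$$\begin{aligned}\Phi_{t+2\omega'}(B_{k+1},H,w^\perp)&\le\Phi_{t+\omega'}(B_k,G,w^\perp)\\&\le\Phi_{t+\omega'}(B_k,G,U_k)\le\Phi_t(B_k,H,U_k).\qquad\square\end{aligned}$$

We can now count the slow iterations. Let $N(t)$ be the dimension of the spectral subspace of $B_0-H$ belonging to $\{\lambda:|\lambda|>t\}$. Let $K(t)$ be the least $K\ge0$ with $\sum_{k\ge K}\theta_k\le t$. Either number may be infinite.

THEOREM 2.6. *Consider Algorithm* 2.1 *under* (A1)–(A3). *There is a constant $C$, independent of the dimension of $X$, such that for every $\delta\in(0,1)$ all but at most*

$$C\left[N(\delta/C)+K(\delta/C)+\log(2/\delta)\right]\tag{2.6}$$

*iterations produce an accepted interior step with $e_{k+1}\le\delta e_k$.*

*Proof.* After rescaling $\delta$, it is enough to treat $\delta\le c_0/2$ and to obtain $e_{k+1}\le C\delta e_k$. We may assume that the values of $N$ and $K$ below are finite. Let $C_1\ge1$ be large enough for the applications of Lemmas 2.3(a) and 2.5, and let $t\in(0,\frac12]$ be a constant to be fixed later.

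Choose a finite set $S$ of iterations with

$$\sum_{k\notin S}\omega_k\le t\delta/C_1.\tag{2.7}$$

Let $t_0=t$. Put $t_{k+1}=t_k$ for $k\in S$, and $t_{k+1}=t_k+C_1\omega_k/\delta$ otherwise. Then $t\le t_k\le2t$. Define

$$a_k=\Phi_{t_k}(B_k,H,X),\qquad b_k=\Phi_{t_k}(B_k,H,U_k)\le a_k.$$

For $k\in S$, Lemma 2.3(b) gives

$$a_{k+1}\le a_k+\log(1/t).\tag{2.8}$$

For $k\notin S$ and $t'=\frac12(t_k+t_{k+1})$, parts (a) and (c) of that lemma give

$$a_{k+1}\le\Phi_{t'}(B_{k+1},H_k,X)\le\Phi_{t'}(B_k,H_k,v_k^\perp)+C.$$

We bound the right side by Lemma 2.4 or by Lemma 2.3(d), and return from $H_k$ to $H$ by Lemma 2.3(a). This yields

$$a_{k+1}\le b_k+C_2,\tag{2.9}$$

$$a_{k+1}\le a_k-\log(1/t)+C_2\quad\text{if }\delta_k\ge\delta.\tag{2.10}$$

Call $k\notin S$ *bad* if $\delta_k\ge\delta$. The other iterations outside $S$ are good, and we call those with interior steps *regular*. By Lemma 2.2(a), regular steps are accepted and satisfy $e_{k+1}\le C\delta e_k$. If iterations $i,\dots,j$ are all regular, then (2.9) and Lemma 2.5 give

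$$a_{j+1}\le b_j+C_2\le b_i+C_2\le a_i+C_2.\tag{2.11}$$

Suppose that $l$ of the first $m$ iterations are bad. By Lemma 2.2(b), at most $C(1+l+|S|)$ of the first $m$ iterations are not regular. The regular ones therefore form at most $C(1+l+|S|)$ maximal strings. Adding (2.8)–(2.11) over these strings and the remaining iterations, we get

$$0\le a_m\le a_0+(|S|-l)\log(1/t)+C_3(1+l+|S|),$$

where $C_3$ does not depend on $t$. Fix $t$ by $\log(1/t)=C_3+1$. Then $l\le a_0+C(1+|S|)$ for every $m$, so at most $C(1+a_0+|S|)$ iterations of the whole run are not regular.

By (2.3), the initial quotient satisfies $R(x)\le C\|(B_0-H)x\|/(\delta\|x\|)$. Hence at most $N(c\delta)$ of its singular values exceed $t$, and $a_0\le CN(c\delta)$. Finally, by Lemma 2.1, (2.7) holds if $S$ consists of the first $K(c\delta)$ iterations and the $\lceil C\log(2/\delta)\rceil$ iterations with the largest $\epsilon_k$. This proves (2.6). □

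The bound is the same for all members of a family of discretizations, provided they share the constants listed after (A3) and bounds on $N$ and $K$. Recall that the essential norm $\|\cdot\|_{\rm ess}$ of an operator is its distance from the compact operators.

COROLLARY 2.7. *Let* (A1)–(A3) *hold.*

(a) *If $\sum\theta_k<\infty$, then $\limsup e_{k+1}/e_k\le C\|B_0-H\|_{\rm ess}$. If also $B_0-H$ is compact, then convergence is q-superlinear and only finitely many steps are rejected.*

(b) *If all $\theta_k=0$, then at most $C[1+N(1/C)]$ steps are rejected or not interior. If, in addition, interior steps are taken only when $B_k$ is positive semidefinite, then at most this many $B_k$ fail to be positive semidefinite.*

*Proof.* For (a), note that $N(t)<\infty$ when $t>\|B_0-H\|_{\rm ess}$, and that $e_{k+1}\le Ce_k$ always holds. For (b), take $\delta=\frac12$ in Theorem 2.6. □

Part (a) is the SR1 counterpart of the result of Griewank [1987]. By Lemma 2.1 it covers the choices $\theta_k=\min\{\frac12,\|g_k\|^\alpha\}$ with $\alpha>0$. Part (b) strengthens the density statement in Theorem 2.8 of Byrd, Khalfan, and Schnabel [1996]. It also bounds the total number of extra gradient evaluations caused by updating at rejected steps.

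## 3. Nonsummable forcing terms.

For Newton's method, $\theta_k\to0$ is enough for superlinear convergence. In that generality Lemma 2.5 is of no use, and we need an estimate that holds for arbitrary step directions.

A compact self-adjoint operator $A$ belongs to $S_p$ if its eigenvalues satisfy $\sum|\lambda_i(A)|^p<\infty$. For $0<p\le1$ and $t>0$ put

$$\Psi_t(A)=\sum_i\min\{|\lambda_i(A)|,t\}^p.$$

Let $\kappa=r_p^{-2}$ be the infimum in (1.3). For $p=1$ the quotient there is $2/a$, so $r_1=1/\sqrt2$. In general $1-a\ge b^p$, so the quotient is at least $(ab)^{p-1}\ge4^{1/p-1}$. This also shows that the infimum is attained when $p<1$. At $a=b$ the quotient equals $4^{1/p}$ and is not stationary. Hence

$$2^{-1/p}<r_p\le2^{1-1/p}.\tag{3.1}$$

LEMMA 3.1. *Let $0<p\le1$ and $r\ge r_p$. Let $A\in S_p$ be self-adjoint, and let $s$ be a unit vector such that $v=As\ne0$ and $q=s^TAs$ satisfy $|q|\ge r\|v\|$. Put $A^+=A-vv^T/q$. Then for every $t>0$,*

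$$\Psi_t(A^+)\le\Psi_t(A).$$

*Moreover, there are $L_p,c_p>0$, depending only on $p$, such that $\Psi_t(A^+)\le\Psi_t(A)-c_pt^p$ whenever $|q|\ge L_pt$.*

*Proof.* Compress $A$ to the span of $s$, $v$, and its $m$ dominant eigenvectors. This preserves $v$ and $q$, and as $m\to\infty$ the singular values of the compressions of $A$ and $A^+$ increase to those of $A$ and $A^+$. Thus we may assume that the dimension is finite. We may also assume that $A$ is invertible. Indeed, adding $\alpha(I-ss^T)$ preserves $v$ and $q$, and the resulting determinant is a polynomial in $\alpha$ with leading coefficient $q\neq0$. Changing sign if necessary, we take $q<0$.

The eigenvalues then interlace, $\lambda_1\le\lambda_1^+\le\lambda_2\le\cdots$. Let $J$ be the union of the intervals $(\lambda_i,\lambda_i^+)$. Its indicator is the spectral shift function of Krein [1953]. Comparing traces gives

$$|J|=\|v\|^2/|q|\le\kappa|q|.\tag{3.2}$$

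Also, as $z\to0$,

$$\prod_i\frac{\lambda_i^+-z}{\lambda_i-z}=1-\frac{v^T(A-zI)^{-1}v}{q}=\frac z{|q|}+O(z^2).$$

So exactly one $\lambda_j^+$ is zero, $J$ coincides near $0$ with the negative half-line, and $|q|=|\lambda_j|\prod_{i\ne j}\lambda_i/\lambda_i^+$.

For any finite union $E$ of bounded intervals that coincides near $0$ with the negative half-line, define

$$w(E)=y\exp\left(-\int_{E\setminus(-y,0)}\frac{dx}x\right),\qquad \mathcal I(E)=\int_E\frac{p|x|^p}{x}\,dx,$$

where $y>0$ is small. The value $w(E)$ does not depend on $y$, and we have just shown that $w(J)=|q|$. Note that

$$w(E)=w(E')\quad\text{implies}\quad\int(1_E-1_{E'})\frac{dx}x=0.\tag{3.3}$$

Let $J'=J\cap(-t,t)$ and $w'=w(J')\le t$. Then $\Psi_t(A^+)-\Psi_t(A)=\mathcal I(J')$. Let $\ell$ be the integral of $1/|x|$ over $J\cap(-\infty,-t)$. This part of $J$ has length at least $t(e^\ell-1)$, and $|q|\le w'e^\ell$. Hence (3.2) gives

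$$e^{-\ell}|J'|+(1-e^{-\ell})t\le\kappa w'.\tag{3.4}$$

We now prove two bounds, each by comparing $J'$ with the set on which a suitable function is positive. The first is

$$\mathcal I(J')\le t^p-2(tw')^{p/2}.\tag{3.5}$$

Put $a=\sqrt{tw'}$ and $E=(-a,0)\cup(a,t)$, so that $w(E)=w'$. Within $(-t,t)$, the function $F(x)=p(|x|^p-a^p)/x$ is positive exactly on $E$. By (3.3),

$$\mathcal I(J')-\mathcal I(E)=\int(1_{J'}-1_E)F\le0,$$

which is (3.5).

The second bound is

$$\mathcal I(J')\le0\quad\text{if }|J'|\le\kappa w'.\tag{3.6}$$

For $p=1$, the negative part of $J'$ has length at least $w'$, so $\mathcal I(J')\le|J'|-2w'\le0$.

For $p<1$, choose $a,b,\lambda>0$ that minimize $\lambda(\lambda-a+b)/(ab)$ subject to $a^p+b^p=\lambda^p$, scaled so that $ab/\lambda=w'$. The set $E=(-b,0)\cup(a,\lambda)$ has $w(E)=w'$, $\mathcal I(E)=0$, and length $d=\lambda-a+b=\kappa w'$. The Lagrange conditions for the logarithm of the objective give a number $\nu$, necessarily positive, with

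$$\nu p\lambda^p=1+\frac\lambda d,\qquad \nu pa^p=1+\frac ad,\qquad \nu pb^p=1-\frac bd.$$

Consider $F(x)=(\nu p|x|^p-1-x/d)/x$. For $x>0$ its numerator is strictly concave and vanishes at $a$ and $\lambda$. For $x<0$ the numerator increases with $|x|$ and vanishes at $-b$. Thus $F$ is positive exactly on $E$, and (3.3) gives

$$0\ge\int(1_{J'}-1_E)F=\nu\,\mathcal I(J')-\frac{|J'|-d}{d}.$$

This proves (3.6).

By (3.4), either $|J'|\le\kappa w'$ or $t\le\kappa w'$. In the first case (3.6) applies. In the second, (3.5) and (3.1) give $\mathcal I(J')\le t^p(1-2r_p^p)<0$.

Finally, if $|q|\ge Lt$ with $L>1$, then $e^\ell\ge L$, so (3.4) gives $\kappa w'\ge(1-1/L)t$. By (3.5),

$$\mathcal I(J')\le t^p\left[1-2r_p^p(1-1/L)^{p/2}\right],$$

and the bracket is negative for large $L$. □

Letting $t\to\infty$, we see that on a quadratic function no update satisfying (1.2) with $r\ge r_p$ increases $\sum|\lambda_i(B_k-H)|^p$. For other functions we use an inequality of Rotfel'd [1969]: if $\varphi$ is concave and nondecreasing on $[0,\infty)$ with $\varphi(0)=0$, then the sum of $\varphi$ over the singular values is a subadditive function of a compact operator. In particular $\Psi_t$ is subadditive.

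THEOREM 3.2. *Consider Algorithm* 2.1 *under* (A1)–(A3), *with $\theta_k\to0$. If $0<p\le1$, $r\ge r_p$, and $B_0-H\in S_p$, then convergence is q-superlinear and all but finitely many steps are accepted and interior.*

*Proof.* Let $D_k=D(s_k,y_k-Hs_k)$, as in (2.5). Then $\Psi_t(D_k)\le2(3\gamma\epsilon_k)^p$. The operator $A=B_k-H-D_k$ maps $s_k$ to $-v_k$. If $v_k\ne0$, Lemma 3.1 applies in the direction $s_k$, with $A^+=B_{k+1}-H-D_k$ and $|q|\ge r\delta_k$. By subadditivity,

$$\Psi_t(B_{k+1}-H)\le\Psi_t(B_k-H)+4(3\gamma\epsilon_k)^p$$

for all $k$, and $c_pt^p$ may be subtracted from the right side whenever $r\delta_k\ge L_pt$.

By Lemma 2.1, $\sum\epsilon_k^p<\infty$. So for each $t>0$ the subtraction occurs only finitely often, which means that $\delta_k\to0$. All but finitely many iterations are therefore good, and Lemma 2.2 completes the proof. □

## 4. Counterexamples.

In this section $f(x)=\frac12\|x\|^2$, so that $H=I$. A step parallel to a unit vector $u$ changes the error $A=B_k-I$ to $A-Auu^TA/(u^TAu)$. If $Au\ne0$ and $|u^TAu|\ge r\|Au\|$, we call this a *move* of *cost* $\|Au\|$. We first show that cheap moves can merge small eigenvalues into larger ones.

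LEMMA 4.1. *Suppose $A$ has eigenvalues $\pm a$ and $\mp b$, where $a,b>0$. If $\lambda>a$ and*

$$\lambda(\lambda-a+b)\le ab/r^2,\tag{4.1}$$

*then a move of cost at most $b/r$, in the plane of the two eigenvectors, replaces these eigenvalues by $\pm\lambda$ and $0$. Condition* (4.1) *holds if $b\le a<\lambda\le a+\alpha b$, where $\alpha=1/r-1$.*

*Proof.* We may take $A=\text{diag}(a,-b)$. Choose $u$ with $q=u^TAu=-ab/\lambda$, which lies in $(-b,0)$. Since $A^2=(a-b)A+abI$, we have $\|Au\|^2=|q|(\lambda-a+b)$. Thus (4.1) says that $\|Au\|\le|q|/r$. The new matrix annihilates $u$ and has trace $\lambda$. For the last assertion, both $\lambda/a$ and $(\lambda-a+b)/b$ are at most $1/r$. □

Next we show that suitable large eigenvalues force consecutive rejections.

LEMMA 4.2. *For every $m\ge1$ there are an $m\times m$ matrix $B_0$ with $0\prec B_0\prec I$ and a unit vector $x$ with the following property. The steps $s_j=-B_j^{-1}x$, $j=0,\dots,m-1$, with the updates* (1.1), *satisfy $\|x+s_j\|>\|x\|$ and satisfy* (1.2) *strictly. Moreover, $B_0\preceq B_j\preceq I$ and $B_m=I$.*

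*Proof.* The length of $x$ is immaterial. For $m=1$ take $B_0=\frac13$. Given a pair $(B,x)$ for $m-1$, consider $B\oplus\zeta^2$ and $(x,\zeta)$ as $\zeta\downarrow0$. The first step is $s=-(B^{-1}x,1/\zeta)$. Its length tends to infinity, and both $s/\|s\|$ and $v/\|s\|$ tend to $(0,-1)$. So this step has the required properties for small $\zeta$, and the updated data tend to $B\oplus1$ and $(x,0)$. The strict inequalities for the next $m-1$ steps follow by continuity.

If $I-B_j\succeq0$, the Cauchy–Schwarz inequality for this form gives $B_j\preceq B_{j+1}\preceq I$. Each update strictly enlarges the kernel of $I-B_j$, so $B_m=I$. □

The usual Cauchy bound is (2.1) with $\sigma_1=\frac12$ and $\sigma_2=1$. The following theorem allows any fixed fraction of it less than one.

THEOREM 4.3. *Let $X=\ell^2$, $f(x)=\frac12\|x\|^2$, $r\in(0,1)$, and $\sigma_1\sigma_2<\frac12$. In each of the following cases there is a run of Algorithm* 2.1 *that satisfies* (A1)–(A3) *and contains arbitrarily long strings of consecutive rejected steps.*

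(a) *The forcing terms are any prescribed numbers in $(0,\frac12]$ with $\sum\theta_k=\infty$, and $B_0-H$ is compact.*

(b) *Either $p>1$, or $0<p\le1$ and $r<r_p$. The forcing terms are suitably chosen and tend to zero, and $B_0-H\in S_p$.*

*In particular, convergence is not $m$-step q-superlinear for any $m$. All $B_k$ are positive definite, all steps are interior, and $\|x_0\|$ and $\|B_0-H\|$ can be arbitrarily small.*

*Proof.* We first fix the directions of the steps, which determine the operators $B_k$, and afterwards choose their lengths.

*Blocks.* Let $\xi\in(0,1)$, and let $0<\omega<\min\{\xi,\frac14,1-2\sigma_1\sigma_2\}$. We construct a finite matrix of norm at most $\omega$, and moves of cost at most $\omega$ that turn it into a rank-one matrix with eigenvalue $-\xi$. All intermediate eigenvalues will lie in $(-1,1)$.

In case (a), suppose that the moves are to begin at iteration $k$. Start with the eigenvalue $-\omega$. At iterations $j=k,k+1,\dots$, use Lemma 4.1 to merge the negative eigenvalue with a fresh eigenvalue $b_j=r\min\{\theta_j/2,\omega\}$, increasing its modulus by $\alpha b_j$. Since $\sum b_j=\infty$, we reach $-\xi$ after finitely many moves, the last increase being reduced if necessary. Move $j$ costs at most $\min\{\theta_j/2,\omega\}$.

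In case (b), proceed in the same way from the eigenvalue $-b$, with all $b_j=b\le r\omega$. This uses at most $2+\xi/(\alpha b)$ eigenvalues of modulus $b$. We also arrange that the initial eigenvalues satisfy $\sum|\lambda_i|^p\le\omega$. For $p>1$ it suffices to take $b$ small. For $p\le1$ and $r<r_p$, (1.3) provides $a',b'\in(0,1)$ with

$$(a')^p+(b')^p<1,\qquad 1-a'+b'\le a'b'/r^2.$$

By Lemma 4.1, any eigenvalue $\lambda\neq0$ can be produced from $a'\lambda$ and $-b'\lambda$ by a preliminary move of cost at most $|\lambda|/r$. Replacing every initial eigenvalue by such a pair multiplies $\sum|\lambda_i|^p$ by $(a')^p+(b')^p$. Finitely many repetitions make the sum at most $\omega$. In case (b) we set $\theta_k=2\omega$ at the moves of the block, and $\theta_k=1/(k+2)$ at iterations that belong to no block.

*Stages.* For $m=1,2,\dots$, let $(B,x)$ be the pair from Lemma 4.2, and let $\xi_1,\dots,\xi_m$ be the eigenvalues of $I-B$. Stage $m$ first carries out the moves of $m$ new blocks with these targets. The approximation $B_k$ is then a copy of $B$ on an $m$-dimensional invariant subspace. The stage continues with the $m$ directions of Lemma 4.2, after which $B_k=I$ on that subspace. It ends with a *closing* step parallel to $x$, which has cost zero and leaves $B_k$ unchanged.

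Take $X$ to be the orthogonal sum of the spaces of all the blocks, and $B_0-I$ to be the sum of their initial matrices. Choose the values of $\omega$ small and summable. Then $B_0-I$ is compact, and in case (b) it lies in $S_p$. All $B_k$ are positive definite, (A2) holds, and (A3) holds with $M=2$.

*Lengths.* Let $k_1<k_2<\cdots$ be the iterations with block moves or closing steps, and let $u_i$ be the unit direction at iteration $k_i$. For rapidly decreasing numbers $\ell_i>0$ put

$$x_k=\sum_{i:\,k_i\ge k}\ell_iu_i,\qquad s_{k_i}=-\ell_iu_i.$$

At the $m$ iterations just before the closing step $k_i$ of stage $m$, put $s_k=-\ell_iB_k^{-1}u_i$.

Given $k$, let $i$ be the first index with $k_i\ge k$. Then $g_k=\ell_i(u_i+z_i)$, where $\|z_i\|\le\sum_{j>i}\ell_j/\ell_i$. Suppose for the moment that $z_i=0$.

If $k=k_i$ and the cost is $\chi$, the relative residual is $\chi\le\theta_k/2$, and

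$$\text{ared}_k=\tfrac12\ell_i^2,\qquad |\text{pred}_k-\tfrac12\ell_i^2|\le\tfrac12\chi\ell_i^2.$$

So the step is accepted. If $k<k_i$, the residual is zero, $\text{pred}_k\ge\frac12\ell_i^2$, and $\text{ared}_k<0$ by Lemma 4.2. So the step is rejected. In both cases $\text{pred}_k>\sigma_1\sigma_2\|g_k\|^2$. This implies (2.1), because $B_k-I$ is compact and hence $\|B_k\|\ge1$.

The required inequalities thus hold strictly when $z_i=0$. They do not depend on the scale $\ell_i$, and only finitely many belong to each $i$. They therefore hold for the actual $z_i$ if the $\ell_i$ decrease fast enough. Since $\Delta_k\ge\tau_1^k\Delta_0$, we can at the same time make every step interior and $\|x_0\|$ as small as we wish. The result is a nonterminating run with $m$ consecutive rejections in stage $m$. □

Theorems 3.2 and 4.3(b) together decide every pair $(p,r)$. For the common value $r=10^{-8}$, (3.1) shows that membership in $S_p$ is sufficient for $p\le0.036$ and insufficient for $p\ge0.038$. A Hilbert–Schmidt initial error is not sufficient for any $r$. These are worst-case statements about the steps allowed by (2.1) and (2.2). We do not claim that a particular inner solver, such as conjugate gradients, produces the residuals used above.

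The failure is due to the SR1 formula and not to inexactness alone. On the same function, the Powell symmetric Broyden update along unit directions $u_k$ gives $B_k-I=\Pi_k(B_0-I)\Pi_k^T$, where $\Pi_0=I$ and $\Pi_{k+1}=(I-u_ku_k^T)\Pi_k$. For each $z$ we have $\sum_k(u_k^T\Pi_kz)^2\le\|z\|^2$, so $\Pi_k^Tu_k\to0$ weakly. As in Kelley and Sachs [1991], compactness of $B_0-I$ then gives $\delta_k\to0$ for arbitrary directions, and Lemma 2.2 gives superlinear convergence whenever $\theta_k\to0$. For SR1 with positive forcing terms, Corollary 2.7 and Theorem 4.3(a) show that the same guarantee, under (A1)–(A3), holds exactly when the forcing terms are summable.
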